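# On the margin of asymptotic inadmissibility of the kernel estimate of a density at a point

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We ask what fraction of its mean square error can be removed from a kernel estimate of $f(0)$, simultaneously for all densities with $f(0)\ge a>0$ and $|f''|\le L$ near 0. The kernel $K$ is even and compactly supported, $nh^5=C$, and we let first $n$, then $C$, tend to infinity. If $K''$ is bounded, the fraction is exponentially small in $C$ but positive when $K(0)>\int K^2$. It has exact order $C^{-5/2}$ when $K(0)=\int K^2$, and $C^{-1/4}$ when $K(0)<\int K^2$. For continuous piecewise smooth kernels with corners and $K(0)>\int K^2$, such as Epanechnikov's, it is equivalent to an explicit multiple of $C^{-3/2}$. This is $(3-\sqrt3)^{3/2}$ times the most that a change of kernel can gain.

*Key words:* Kernel estimator, mean square error, admissibility, Gauss quadrature.

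RÉSUMÉ. — On étudie la plus grande réduction relative du risque d'un estimateur à noyau de $f(0)$, uniforme sur les densités telles que $f(0)\ge a>0$ et $|f''|\le L$ près de 0, lorsque $nh^5=C$ et que $n$, puis $C$, tendent vers l'infini. Pour un noyau pair, régulier et à support compact, trois régimes apparaissent selon le signe de $K(0)-\int K^2$. Pour le noyau d'Epanechnikov on obtient un équivalent explicite.

*Classification A.M.S.:* 62 G 05, 62 G 20, 62 C 15.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R$, and write $R(f,f_n)=E_f(f_n-f(0))^2$ for the risk of an estimate $f_n$ of $f(0)$. For a function $u$ put

$$\hat f[u]=(nh)^{-1}\sum_{i=1}^n u(X_i/h),\qquad nh^5=C. \tag{1.1}$$

Thus $\hat f[K]$ is the estimate with kernel $K$. Given $0<a\le1$ and $L>0$, let $\mathscr F$ be the family of densities such that $f(0)\ge a$ and $f'$ is $L$-Lipschitz on $[-1/4,1/4]$. The largest fraction of the risk of $\hat f[K]$ that can be saved at all these densities at once is

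$$\Delta_n=1-\inf_{f_n}\sup_{f\in\mathscr F}\frac{R(f,f_n)}{R(f,\hat f[K])}. \tag{1.2}$$

Denote by $\Delta^-$ and $\Delta^+$ its lower and upper limits as $n\to\infty$.

This criterion was used by Bretagnolle and Mielniczuk [2]. For smooth kernels with $K(0)=\sup|K|$ and

$$\int K^2\le K(0), \tag{1.3}$$

their Corollary 2 bounds the gain by a multiple of $1/C$. Letting $C$ grow, they deduce that a plug-in estimate cannot be improved uniformly. This leaves three questions: how large the gain really is, whether (1.3) is more than a convenience, and what happens for Epanechnikov's kernel, which is not smooth.

Most related work concerns other criteria. Sacks and Strawderman [14] showed that minimax linear estimates admit nonlinear improvements. Brown and Farrell [3], Donoho and Liu [8] and Zhao [18] compare maximal risks. Brown, Low and Zhao [4] study gains at fixed $f$, and Cline [6] compares kernels with one another under integrated error. Condition (1.3) has a finite-dimensional analogue: by Cohen [7], if $Y\sim N(\theta,I)$, then $\langle k,Y\rangle$ is admissible for $\langle l,\theta\rangle$ if and only if $|k|^2\le\langle k,l\rangle$. We know of no earlier determination of the size of (1.2).

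We first show that $\Delta^->0$ for every $C$ and every kernel satisfying (a) and (b) below (Theorem 1). If $K''$ is bounded, then as $C\to\infty$ (Theorem 2)

$$\log(1/\Delta^\pm)\asymp C,\qquad \Delta^\pm\asymp C^{-5/2},\qquad \Delta^\pm\asymp C^{-1/4},$$

according as (1.3) is strict, is an equality, or fails. So the bound $1/C$ is never sharp under (1.3), and is false on $\mathscr F$ without it.

For rougher kernels satisfying (1.3) strictly, together with an approximation condition, we find the constant as well (Theorem 3). It is governed by a Gauss–Hermite quadrature whose number of nodes increases with the regularity of $K$. For $K(x)=\frac34(1-x^2)_+$ there are four nodes, and

$$\Delta^\pm\sim 0.876\ldots\,\big(a/(L^2C)\big)^{3/2}.$$

Competing kernel estimates reach only the constant $0.613\ldots$

The gain is bounded from above by Bayes risks, as in Blyth's method [1]. In Theorem 3, priors with matched moments are paired with unbiased estimates of polynomials. This device comes from the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny [12], Cai and Low [5]). For quadratures used as mixing laws see Ma, Wu and Yang [13] and the references there.

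## 2. THE CONSTRUCTION

We assume throughout that

(a) $K$ is even, bounded, supported by $[-1,1]$, and $\int K=1$;

(b) $K$ is continuous at 0.

Put

$$\alpha=K(0),\qquad\beta=\int K^2,\qquad r=\alpha-\beta,\qquad M=L\sqrt{C/a}.$$

The gain available within kernel estimates is

$$\Delta_{\rm ker}=1-\inf_{K_1}\limsup_n\sup_{f\in\mathscr F}R(f,\hat f[K_1])/R(f,\hat f[K]),$$

where $K_1$ is even, bounded, compactly supported and of integral 1. This allows the bandwidth to be multiplied by any constant. Clearly $0\le\Delta_{\rm ker}\le\Delta^-\le\Delta^+\le1$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$. We write $\|g''\|_\infty$ for the Lipschitz constant of $g'$, and $\mathscr G_\lambda=\{g:\|g''\|_\infty\le\lambda\}$. The letter $\xi$ denotes a standard normal variable. The letter $c$ denotes positive constants independent of $M$, which may change from line to line.

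In the limit experiment one observes $Y(u)=\langle u,g\rangle+W(u)$, where $W$ is white noise, and estimates $g(0)$. The error of $Y(K)$ is

$$\zeta=W(K)-B(g),\qquad\text{where } B(g)=g(0)-\langle K,g\rangle,$$

so its risk is $\beta+B(g)^2$. Adding a statistic $\psi$ to $Y(K)$ changes the risk by

$$D(g)=E_g\psi^2+2E_g\zeta\psi. \tag{2.1}$$

We call $\psi=\Psi(Y(u_1),\dots,Y(u_l))$ a *correction* if $\Psi$ is continuous with at most linear growth, and the $u_i$ are even, bounded, compactly supported and of integral 0.

**LEMMA 1.** — *If a correction satisfies $D(g)\le-t(\beta+B(g)^2)$ for all $g\in\mathscr G_M$, then $\Delta^-\ge t$. If moreover $\Psi$ is linear, then $\Delta_{\rm ker}\ge t$.*

*Proof.* — Let $\hat\sigma^2=\max(\hat f[K],a)/(nh)$ and

$$f_n=\hat f[K]+\hat\sigma\,\Psi\big(\hat f[u_1]/\hat\sigma,\dots,\hat f[u_l]/\hat\sigma\big).$$

For linear $\Psi$ this is a kernel estimate. Take any sequence $f^{(n)}\in\mathscr F$. The numbers $p_n=f^{(n)}(0)\ge a$ are bounded, because $f^{(n)}$ integrates to 1. Along a subsequence $p_n$ converges and, by Ascoli's theorem, the functions

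$$\sqrt{nh/p_n}\,\big(f^{(n)}(hx)-p_n-hx\,(f^{(n)})'(0)\big)$$

converge locally uniformly to some $g\in\mathscr G_M$ with $g(0)=0$.

The linear term does not contribute to the expectation of an even function. Lyapunov's theorem therefore shows that $\sqrt{nh/p_n}\,(\hat f[K]-p_n,\hat f[u_1],\dots,\hat f[u_l])$ converges in law to $(Y(K),Y(u_1),\dots,Y(u_l))$. The fourth moments are bounded, and $nh\hat\sigma^2/p_n\to1$ in $L^4$. Hence the ratio of risks tends to $1+D(g)/(\beta+B(g)^2)\le1-t$. □

**LEMMA 2.** — (i) *Let $g$ be a random function, independent of $W$, with compact support and Lipschitz derivative. For every $A>0$,*

$$\Delta^+E\zeta^2\le E\big(E[\zeta\mid Y]^2\big)+4A^2P(\|g''\|_\infty\ge M)+4E(\zeta^2;|\zeta|>A). \tag{2.2}$$

(ii) *If $G$ has compact support and $\|G''\|_\infty^2<M^2B(G)$, then*

$$\Delta_{\rm ker}\le\|K-G\|^2/(\beta+B(G)).$$

*Proof.* — Let $p_n=a+(nh)^{-1/4}$. For compactly supported $g$ with $\|g''\|_\infty<M$ put

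$$f_{n,g}=p_n1_{[-1/4,1/4]}+(1-p_n/2)1_{[1,2]}+\sqrt{p_n/(nh)}\,\Big(g(\cdot/h)-h\,1_{[1,2]}\int g\Big).$$

For large $n$ this belongs to $\mathscr F$. The relative perturbation of $f_{n,0}$ tends uniformly to 0, and $n$ times its second moment tends to $\|g\|^2$. These experiments are thus locally asymptotically normal and converge to the Gaussian one. Also $(nh/p_n)R(f_{n,g},\hat f[K])\to\beta+B(g)^2$.

Choose estimates $f_n$ whose gain tends to $\Delta^+$ along a subsequence. The variables $\sqrt{nh/p_n}(f_n-p_n)$ are tight under each $g$. After a diagonal extraction they converge in law for a countable $L^2$-dense set of $g$. They then converge for all $g$, since the total variation distance between the samples is asymptotically at most $c\|g_1-g_2\|$.

When experiments converge to a dominated experiment, such limit laws are the laws of one randomized statistic in the limit ([16], Theorem 9.3). By the inequalities of Fatou and Jensen, there is therefore an estimate $Y(K)-\psi$ with risk at most $(1-\Delta^+)(\beta+B(g)^2)$ at all these $g$.

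Let $\psi_A$ be the projection of $\psi$ on $[-A,A]$. Then

$$(\zeta-\psi_A)^2\le(\zeta-\psi)^2\,1_{\|g''\|_\infty<M}+4A^2\,1_{\|g''\|_\infty\ge M}+4\zeta^2\,1_{|\zeta|>A}.$$

The left side has expectation at least $E\zeta^2-E(E[\zeta\mid Y]^2)$, which gives (i).

For (ii), take $g=G/\sqrt{B(G)}$. Along $f_{n,g}$, replacing $K$ by $K+u$ changes the limiting normalized risk by

$$\|u\|^2+\langle u,g\rangle^2+2\langle K-G,u\rangle\ge-\|K-G\|^2,$$

while $B(g)^2=B(G)$. □

Two families of functions will be used repeatedly. The first, $u_w=(2w)^{-1}1_{[-w,w]}-K$, serves to estimate $B(g)$:

$$|\langle u_w,g\rangle-B(g)|\le w^2\|g''\|_\infty/6,\qquad\text{and as }w\to0,\quad\|u_w\|^2\sim(2w)^{-1},\quad\langle u_w,K\rangle\to r. \tag{2.3}$$

The second serves to change $B(g)$ cheaply. Fix a smooth even $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. For $w$ at most a small $w_0$, put $e_w=\chi(\cdot/w)/B(\chi(\cdot/w))$. Then

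$$B(e_w)=1,\qquad\|e_w\|\le cw^{1/2},\qquad\|\partial_we_w\|\le cw^{-1/2},\qquad\|e_w''\|_\infty\le cw^{-2}. \tag{2.4}$$

Finally, let $U_j$ be distributed according to the Gauss–Hermite quadrature with $2j$ nodes. It is symmetric and has the moments of $\xi$ up to order $4j-1$. Put $m_j=E|U_j|$. Then $m_1=1$. The variable $U_2^2$ takes the values $3\mp\sqrt6$ with probabilities $(3\pm\sqrt6)/6$, whence

$$m_2^{-2}=3-\sqrt3.$$

The next lemma belongs to the classical Chebyshev–Markov theory [11].

**LEMMA 3.** — (i) *There is an even polynomial $Q$ of degree at most $4j-2$ with $Q(x)\ge|x|$ and $EQ(\xi)=m_j$.*

(ii) *There are symmetric variables $U$ with finitely many values which have the moments of $\xi$ up to order $4j+1$, and for which $E|U|$ is arbitrarily close to $m_j$.*

*Proof.* — Let $y_1,\dots,y_j>0$ be the values of $U_j^2$. Let $q$ be the polynomial of degree at most $2j-1$ tangent to $\sqrt y$ at these points. The derivative of order $2j$ of $\sqrt y$ is negative, so $q(y)\ge\sqrt y$ by the interpolation remainder formula. For $Q(x)=q(x^2)$ we have $EQ(\xi)=EQ(U_j)=m_j$.

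For (ii), note that $E\xi^{4j}-EU_j^{4j}=(2j)!$. Add to the law of $U_j^2$ a mass $tN^{-2j}$ at a large point $N$, where $0\le t\le2(2j)!$. The moments of orders $0,\dots,2j-1$ change by $O(1/N)$. By the inverse function theorem, we can restore them by changing the $j$ old atoms and weights by $O(1/N)$, continuously in $t$. The moment of order $2j$ has then increased by $t+O(1/N)$, so some $t$ makes it equal to $E\xi^{4j}$. Take this as the law of $U^2$. Then $E|U|\to m_j$ as $N\to\infty$. □

## 3. RESULTS

From now on asymptotic notation refers to $M\to\infty$ and is uniform in $g\in\mathscr G_M$. We abbreviate $B(g)$ to $B$.

**THEOREM 1.** — *Under* (a) *and* (b)*, there is a constant $c$ depending only on $K$ such that $\Delta^-\ge\exp(-c(1+M^2))$ for every $C>0$.*

*Proof.* — Since $\mathscr G_M$ increases with $M$, it suffices to construct a correction for large $M$. The function

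$$v=\beta^{-1}\big(K-\tfrac12\,1_{1<|x|\le2}\big)$$

is even, with $\int v=0$ and $\langle v,K\rangle=1$. Hence $\theta=\langle v,g\rangle=O(M)$. Likewise $B=O(M)$.

Put $\sigma=\|v\|$, $q=1+\sup|K|$, $w=M^{-1/2}$ and $u=u_w-qv$. Then

$$\langle u,K\rangle\le-1,\qquad y:=\langle u,g\rangle=B-q\theta+e,\quad\text{with }|e|\le1/6.$$

The function $F(\theta)=e^{q\theta^2/2}$ equals $EH_0(\theta+\sigma\xi)$, where

$$H_0(x)=(1+q\sigma^2)^{-1/2}\exp\frac{qx^2}{2(1+q\sigma^2)}.$$

Let $H(x)=H_0(x)\chi(x/(NM))$. Since $q/(1+q\sigma^2)<\sigma^{-2}$, we can fix $N$ so large that $EH(\theta+\sigma\xi)$ and its derivative differ from $F$ and $F'$ by $O(e^{-M^2})$ on the range of $\theta$.

By Gaussian integration by parts, the correction

$$\psi_0=Y(u)H(Y(v))-\langle u,v\rangle H'(Y(v))$$

has mean $y\,EH(\theta+\sigma\xi)$. Further, $E_g[W(K)\psi_0]$ is the derivative of this mean when $g$ moves in the direction $K$. As $F\ge1$, we obtain

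$$E_g\zeta\psi_0=\langle u,K\rangle F+yF'-ByF+o(1)=F\cdot\big(\langle u,K\rangle-y(y-e)\big)+o(1)\le-\tfrac12.$$

Also $E_g\psi_0^2\le e^{c_1M^2}$ for some $c_1$. For $\psi=\varepsilon\psi_0$ with $\varepsilon=e^{-c_1M^2}/2$, formula (2.1) gives $D(g)\le-\varepsilon/2$. Since $\beta+B^2=O(M^2)$, Lemma 1 concludes. □

We turn to smooth kernels, which include those of Corollary 2 in [2].

**THEOREM 2.** — *Assume* (a) *and $\|K''\|_\infty<\infty$.*

(i) *If $r>0$, then $\log(1/\Delta^\pm)\asymp M^2$, and $\Delta_{\rm ker}=0$ as soon as $rM^2>\|K''\|_\infty^2$.*

(ii) *If $r=0$, then $\Delta^\pm\asymp\Delta_{\rm ker}\asymp M^{-5}$.*

(iii) *If $r<0$, then $\Delta^\pm\asymp\Delta_{\rm ker}\asymp M^{-1/2}$.*

*Proof of* (i). — In Lemma 2 take $g=TK$ with $T\sim N(0,1/r)$. Then $\zeta=W(K)-rT$ is uncorrelated with every $Y(u)$, so $E[\zeta\mid Y]=0$. With $A=M^2$, inequality (2.2) gives

$$\Delta^+\le cM^4\exp\big(-rM^2/(2\|K''\|_\infty^2)\big).$$

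The opposite bound is Theorem 1. The assertion on $\Delta_{\rm ker}$ is Lemma 2 (ii) with $G=K$.

*Lower bounds in* (ii) *and* (iii). — Suppose that $Y(u)$ is a correction such that

$$\kappa:=-\langle u,K\rangle>0,\qquad(\langle u,g\rangle-B)^2\le\kappa/2\quad\text{on }\mathscr G_M, \tag{3.1}$$

with $\kappa$ bounded and $\varepsilon=\kappa/\|u\|^2\le1$. Put $y=\langle u,g\rangle$ and $\psi=\varepsilon Y(u)$. Since $-2By=(y-B)^2-y^2-B^2$,

$$D(g)=\varepsilon^2(\|u\|^2+y^2)-2\varepsilon(\kappa+By)\le-\varepsilon(\kappa/2+B^2).$$

Lemma 1 then gives $\Delta_{\rm ker}\ge c\kappa^2/\|u\|^2$.

Let $\eta$ be a small constant. If $r<0$, take $u=u_w$ with $w=\eta M^{-1/2}$. By (2.3), $\kappa\to|r|$, condition (3.1) holds, and $\|u\|^2\asymp M^{1/2}$.

If $r=0$, take $u=u_w-\eta M^{-2}v$, with $w=\eta/M$ and $v$ as in Theorem 1. Now $\langle u_w,K\rangle=O(w^2)$, so $\kappa=(\eta+O(\eta^2))M^{-2}$, whereas $(y-B)^2=O(\eta^2)M^{-2}$. Again (3.1) holds, and $\kappa^2/\|u\|^2\asymp M^{-5}$.

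*Upper bounds in* (ii) *and* (iii). — We bend the line $\{tK\}$ and integrate by parts, as in the van Trees inequality [10]. Let $t$ have density proportional to $(1-t^2)^{15}$ on $(-1,1)$, and let $\ell(t)=30t/(1-t^2)$. Take $\tau=M/(4\|K''\|_\infty)$ if $r=0$, and $\tau=1$ if $r<0$. Define

$$g_t=\tau tK+s_t,\qquad s_t=\Big(\frac{\ell(t)}\tau-r\tau t\Big)e_{w(t)},\qquad w(t)=\min\Big\{w_0,\frac{N(\tau M)^{-1/2}}{1-t^2}\Big\}.$$

Then $B(g_t)=\ell(t)/\tau$. In both cases the coefficient of $e_{w(t)}$ is at most $c\tau^{-1}(1-t^2)^{-1}$ in modulus, and its derivative is at most $c\tau^{-1}(1-t^2)^{-2}$.

By (2.4), if the constant $N$ is large enough, then $\|g_t''\|_\infty<M$ unless $w(t)=w_0$. The latter event has probability $O(M^{-8})$. Since $E\zeta^8$ is bounded, the last two terms of (2.2) are $O(M^{-6})$ for $A=M$. Again by (2.4),

$$\|\partial_ts_t\|^2\le c\,\tau^{-5/2}M^{-1/2}(1-t^2)^{-5}.$$

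For a bounded statistic $\psi$, integration by parts in $t$ gives $E[\ell(t)\psi]=E[\psi\,W(\tau K+\partial_ts_t)]$. In other words, $E\zeta\psi=-\tau^{-1}E[\psi\,W(\partial_ts_t)]$. Hence

$$E\big(E[\zeta\mid Y]^2\big)\le\tau^{-2}E\|\partial_ts_t\|^2\le c\,\tau^{-9/2}M^{-1/2}.$$

As $E\zeta^2\ge\beta$, both bounds follow from (2.2). □

When $K''$ is not bounded, we measure the roughness of $K$ by

$$d(\lambda)=\inf\{\|K-g\|:g\in\mathscr G_\lambda\}.$$

The infimum may be restricted to compactly supported $g$. Indeed, if $g\in\mathscr G_\lambda\cap L^2$, then $g$ and $g'$ are bounded, so $g\chi(\cdot/N)\in\mathscr G_{\lambda+O(1/N)}$. It remains to multiply by a factor tending to 1.

**THEOREM 3.** — *Assume* (a)*,* (b)*, $r>0$, and $d(\lambda)^2\sim d_0\lambda^{-\nu}$ as $\lambda\to\infty$, where $d_0>0$ and*

$$2j-\tfrac32<\nu<2j+\tfrac12\quad\text{for an integer }j\ge1. \tag{3.2}$$

*Then*

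$$\Delta^\pm\sim\frac{d_0}{\alpha}\,(m_j\sqrt r\,M)^{-\nu},\qquad\Delta_{\rm ker}\sim\frac{d_0}{\alpha}\,(\sqrt r\,M)^{-\nu}.$$

The integer $j$ arises as follows. Estimating $B$ with bias $o(1)$ costs a variance slightly above $M^{1/2}$. A correction of size $M^{-\nu}$ can therefore afford polynomials in $B$ of degree less than $2\nu$, and no more.

*Proof of the lower bounds.* — Here we use only the left inequality in (3.2). Put $k=4j-3$, so that $k<2\nu$, and $\lambda=m_j\sqrt rM$. Fix a small $\eta>0$.

*Step 1: the linear part.* Let $G$ be the projection of $K$ on $\mathscr G_\lambda$ in $L^2[-N,N]$, and let $s=(K-G)1_{[-N,N]}$. By Ascoli's theorem and Fatou's lemma, $\|s\|\to d(\lambda)$ as $N\to\infty$. Choose $N=N(M)$ so that $\varepsilon:=\|s\|^2\sim d(\lambda)^2$.

The function $s$ is bounded and even. With $\kappa=\langle s,G\rangle$, the projection property gives $|\langle s,g\rangle|\le\kappa$ on $\mathscr G_\lambda$. In particular $\int s=0$. Also $\langle s,K\rangle=\varepsilon+\kappa$. For $g\in\mathscr G_{\lambda/2}$ it follows that $\langle s,K-g\rangle\ge\kappa/2$, whence

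$$0\le\kappa\le2\|s\|\,d(\lambda/2)=O(\varepsilon).$$

Write $x=B/\sqrt r$. On $\mathscr G_M$ we then have $|\langle s,g\rangle|\le\kappa/(m_j\sqrt r)$, and so

$$E_gY(s)^2=\varepsilon(1+o(1)),\qquad-2E_g\zeta Y(s)\le-2\varepsilon+2\kappa\big(|x|/m_j-1\big). \tag{3.3}$$

*Step 2: the polynomial part.* With $Q$ from Lemma 3 and $\mu=E\xi^{k+1}$, let

$$S(x)=\frac{2\kappa}{\varepsilon}\Big(\frac{Q(x)}{m_j}-1\Big)+\Big(\frac{\beta+rx^2}{\alpha}-1\Big)+\eta(x^{k+1}-\mu).$$

This polynomial is even and $ES(\xi)=0$. Expanding it in Hermite polynomials, we get $S=xP-P'$ for an odd polynomial $P$ of degree $k$. The coefficients of $P$ are bounded, and the leading one is at least $\eta$.

Fix $\delta>0$ with $k(\frac12+2\delta)<\nu$. Put $w=M^{-1/2-\delta}$ and $\rho=M^{1/4+\delta}$, so that $\varepsilon\rho^{2k}\to0$. By (2.3), the variable $V=Y(u_w)/\sqrt r$ has mean $x+o(1)$ and standard deviation $\sigma\asymp\rho M^{-\delta/2}$.

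The odd polynomial $H_0(y)=EP(y+i\sigma\xi)$ satisfies $EH_0(V)=P(EV)$ and $EH_0'(V)=P'(EV)$. Let $H=H_0$ on $[-\rho,\rho]$, and $H(y)=yH_0(\rho)/\rho$ elsewhere. Since $\sigma=o(\rho)$,

$$|H'|=O(\rho^{k-1})\ \text{ a.e.},\qquad H(y)/y\ge c\rho^{k-1}\ \text{ for }|y|\ge\rho/4. \tag{3.4}$$

Our correction is

$$\psi=-Y(s)+\frac{\varepsilon}{2\sqrt r}\,H(V).$$

Use (2.1), (3.3), the inequality $(y+z)^2\le(1+\eta)y^2+(1+\eta^{-1})z^2$, and Gaussian integration by parts with $\langle u_w,K\rangle\to r$. This gives

$$\frac{D(g)}\varepsilon\le-1+\eta+o(1)+\frac{2\kappa}\varepsilon\Big(\frac{|x|}{m_j}-1\Big)+(1+o(1))EH'(V)-xEH(V)+c\,\varepsilon EH(V)^2. \tag{3.5}$$

*Step 3: evaluation of the risk.* Suppose first that $|x|\le\rho/2$. Then $P(|V|>\rho)\le2e^{-cM^\delta}$, so replacing $H$ by $H_0$ changes $EH(V)$ and $EH'(V)$ by $o(1)$. Moreover $\varepsilon EH(V)^2=O(\varepsilon\rho^{2k})=o(1)$. The last three terms of (3.5) therefore add up to $-S(x)+o(1+x^{k+1})$. Since $|x|\le Q(x)$, for large $M$ we get

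$$D(g)/\varepsilon\le-(\beta+B^2)/\alpha+\eta(2+\mu). \tag{3.6}$$

If $k=1$, then $H=P$ is linear and $\varepsilon EH(V)^2=o(1+x^2)$, so this computation is valid for all $x$.

Suppose now that $k\ge5$ and $|x|>\rho/2$. Then $V/x\to1$ in $L^2$, and (3.4) gives $xEH(V)\ge c\rho^{k-1}x^2$. All other terms on the right of (3.5) are $o(\rho^{k-1}x^2)$, and so is $\beta+B^2$. Hence (3.6) holds here too.

By Lemma 1, $\Delta^-\ge\varepsilon\big(1/\alpha-\eta(2+\mu)/\beta\big)$, and $\eta$ is arbitrary. The construction with $j=1$ is available for every $\nu>1/2$ and is linear. It gives the lower bound for $\Delta_{\rm ker}$.

*Proof of the upper bounds.* — For $\lambda\asymp M$, choose a compactly supported $G\in\mathscr G_\lambda$ with $\|K-G\|\sim d(\lambda)$. By (2.3),

$$|B(G)-\langle u_w,K\rangle|\le\|u_w\|\,\|K-G\|+\lambda w^2.$$

Taking $M^{-\nu}\ll w\ll M^{-1/2}$ shows that $B(G)\to r$. Fix a small $\eta>0$. Lemma 2 (ii) applies with $\lambda=(1-\eta)\sqrt rM$, and letting $\eta\to0$ gives the bound for $\Delta_{\rm ker}$.

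For $\Delta^+$, fix $U$ as in Lemma 3 (ii), take $\lambda=(1-\eta)E|U|\sqrt rM$, and let $\delta>0$ be small.

*Step 1: splitting $G$ into three scales.* Let $d_1=d(M^{1-\delta})$. Choose a compactly supported $G_0\in\mathscr G_{M^{1-\delta}}$ with $\|K-G_0\|\le2d_1$. With $w_1=(d_1/M)^{2/5}$, (2.3) gives

$$|B(G-G_0)|\le c\big(d_1w_1^{-1/2}+Mw_1^2\big)\le cMw_1^2.$$

Put $G_1=G_0+B(G-G_0)\,e_{w_2}$, where $w_2=w_1M^{\delta/2}$. By (2.4),

$$B(G_1)=B(G),\qquad\|G_1''\|_\infty\le cM^{1-\delta},\qquad\|G-G_1\|\le cd_1M^{\delta/4}.$$

Let $b=(B(G)-\eta r)^{1/2}$ and $w_3=M^{-(1-\delta)/2}$, and define

$$\varphi_1=b\,e_{w_3},\qquad\varphi_2=(G-G_1)/b,\qquad\varphi_0=G_1-b\varphi_1.$$

Then $G=\varphi_0+b(\varphi_1+\varphi_2)$, and $B$ takes the values $\eta r$, $b$, $0$ at $\varphi_0,\varphi_1,\varphi_2$. The second derivatives of $\varphi_0$ and $\varphi_1$ are $O(M^{1-\delta})$, and

$$\|\varphi_1\|^2\le cM^{-(1-\delta)/2},\qquad\|\varphi_2\|^2\le cM^{-\nu(1-\delta)+\delta/2}. \tag{3.7}$$

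*Step 2: the prior.* Let $T\sim N(0,1/(\eta r))$ be independent of $U$. Put $Z=\operatorname{sgn}(U)/E|U|$ and

$$g=T\varphi_0+U\varphi_1+Z\varphi_2.$$

If $|T|\le M^{\delta/2}$, then $\|g''\|_\infty\le(\sqrt{1-\eta}+o(1))M<M$. The variable $\zeta=W(K)-\eta rT-bU$ has uniformly Gaussian tails, and $E\zeta^2=\beta+B(G)\to\alpha$. With $A=M$, the last two terms of (2.2) are thus smaller than any power of $1/M$.

Write

$$\zeta=W(K-G)+\zeta_1+b\zeta_2,\qquad\zeta_1=W(\varphi_0)-\eta rT,\qquad\zeta_2=W(\varphi_1+\varphi_2)-U.$$

Given $U$, the variable $\zeta_1$ is centred, jointly Gaussian with $Y$, and uncorrelated with it. Hence $E[\zeta_1\mid Y]=0$. We claim that

$$E\big(E[\zeta_2\mid Y]^2\big)=o(M^{-\nu}). \tag{3.8}$$

Granting this, (2.2) gives $\alpha\Delta^+\le(1+o(1))\,d(\lambda)^2$. The theorem follows on letting $\eta\to0$ and $E|U|\to m_j$.

*Proof of* (3.8). — Let $Y_1=Y-T\varphi_0$. Since $T$ is independent of $(Y_1,\zeta_2)$, Jensen's inequality allows us to replace $Y$ by $Y_1$. Given $(U,Z)=(x,z)$, the likelihood of $Y_1$ with respect to pure noise $P_0$ is

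$$F(x,z)=\exp\big(Y_1(x\varphi_1+z\varphi_2)-\tfrac12\|x\varphi_1+z\varphi_2\|^2\big).$$

Let $\bar F$ and $\mathcal LF$ be the averages of $F$ and of $\partial_xF+\partial_zF-xF$ over the law of $(U,Z)$. Bayes' formula gives $E[\zeta_2\mid Y_1]=\mathcal LF/\bar F$. By Jensen's inequality $E_0\bar F^{-2}$ is bounded, so

$$E\big(E[\zeta_2\mid Y_1]^2\big)=E_0\big[(\mathcal LF)^2/\bar F\big]\le c\,\|\mathcal LF\|_{L^4(P_0)}^2.$$

The functional $\mathcal L$ annihilates $1,x,\dots,x^{4j}$, because $U$ has Gaussian moments up to order $4j+1$. It also annihilates $z$, because $EUZ=1$.

For bounded $(x,z)$, the derivative $\partial_x^i\partial_z^lF$ equals $\|\varphi_1\|^i\|\varphi_2\|^lF$ times a polynomial with bounded coefficients in two variables that are standard normal under $P_0$. Its norm in $L^4(P_0)$ is therefore at most $c\|\varphi_1\|^i\|\varphi_2\|^l$. Taylor's formula of order $4j$ at the origin now gives

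$$\|\mathcal LF\|_{L^4(P_0)}\le c\big(\|\varphi_1\|^{4j+1}+\|\varphi_1\|\,\|\varphi_2\|+\|\varphi_2\|^2\big).$$

By (3.7), the squares of these three terms are bounded by powers of $1/M$ whose exponents tend to $2j+\frac12$, $\nu+\frac12$ and $2\nu$ as $\delta\to0$. All three limits exceed $\nu$. This proves (3.8) for small $\delta$. □

For kernels with corners, $d_0$ is supplied by Fuller's problem ([9]; see also [17]). Let $\mathcal V(x,y)$ be the minimum of $\int_0^\infty s^2$ subject to $s(0)=x$, $s'(0)=y$ and $|s''|\le1$. It is known that the minimizer has compact support and that, for $x\ge-\omega y|y|$,

$$\mathcal V(x,y)=x^2y+\tfrac23xy^3+\tfrac2{15}y^5+A_0\big(x+y^2/2\big)^{5/2}, \tag{3.9}$$

where

$$\omega=\Big(\frac{\sqrt{33}-1}{24}\Big)^{1/2},\qquad A_0=\tfrac25\big(\omega^2+2\omega+\tfrac23\big)\big(\omega+\tfrac12\big)^{-3/2}=0.7640\ldots$$

Define

$$\gamma=\frac1{16}\min_{z\ge0}\Big(\frac1{20}-\frac z3+z^2+A_0z^{5/2}\Big)=0.001761\ldots$$

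**COROLLARY.** — *Let $K$ satisfy* (a)*, be continuous, and have $r>0$. Suppose that $K''$ exists and is bounded outside $l\ge1$ points, at which $K'$ has nonzero jumps $J_1,\dots,J_l$. Then*

$$\Delta_{\rm ker}\sim\frac{\gamma\sum_i|J_i|^5}{\alpha\,r^{3/2}}\Big(\frac a{L^2C}\Big)^{3/2},\qquad\Delta^\pm\sim(3-\sqrt3)^{3/2}\,\Delta_{\rm ker}.$$

*Proof.* — Consider the continuous functions $s$ on $\mathbb R$ whose derivative jumps by 1 at 0 and is 1-Lipschitz on each half-line. By convexity, $\|s\|^2$ is minimized among them by an even function $s_*$. By scaling,

$$\|s_*\|^2=2\min_x\mathcal V(x,\tfrac12)=\tfrac1{16}\min_x\mathcal V(x,1).$$

Put $z=x+\frac12$ in (3.9) with $y=1$. This gives the expression defining $\gamma$, which is stationary at $z=0.1246\ldots>\frac12-\omega$. As $\mathcal V$ is convex, $\|s_*\|^2=\gamma$.

Let $x_i$ be the corners, and let $c_0$ bound $|K''|$ elsewhere. Subtract from $K$ the functions

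$$J_i|J_i|\,\lambda^{-1}s_*\big(\lambda(x-x_i)/|J_i|\big),\qquad i=1,\dots,l.$$

For large $\lambda$ their supports are disjoint and the result lies in $\mathscr G_{\lambda+c_0}$. Thus $d(\lambda+c_0)^2\le\gamma\lambda^{-3}\sum|J_i|^5$.

Conversely, take a nearly optimal residual $K-g$ with $g\in\mathscr G_\lambda$, and apply the inverse change of scale around $x_i$. The functions obtained are bounded in $L^2$, and their derivatives jump by 1 at 0. On any fixed bounded interval they satisfy $|s''|\le1+o(1)$ away from 0. By Ascoli's theorem and Fatou's lemma, a neighbourhood of $x_i$ contributes at least $(\gamma+o(1))|J_i|^5\lambda^{-3}$ to $\|K-g\|^2$.

Theorem 3 therefore applies with $d_0=\gamma\sum|J_i|^5$, $\nu=3$ and $j=2$. Finally $m_2^{-3}=(3-\sqrt3)^{3/2}$. □

For Epanechnikov's kernel, $\alpha=3/4$, $r=3/20$ and $J_1=J_2=3/2$, which gives the numbers in the Introduction. That another kernel improves on it does not contradict its optimality in Sacks and Ylvisaker [15]. Their family restricts only the Taylor remainder at 0, so it contains densities with corners at $\pm h$, whereas $\mathscr F$ does not.

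*Remark.* — Some cases remain open. Theorem 2 gives exact orders (of the logarithm, in case (i)) but no constants. Theorem 3 does not cover the transition values $\nu=2j+\frac12$, the range $\nu\le\frac12$, or rough kernels with $r\le0$.

## REFERENCES

[1] C. R. BLYTH, On Minimax Statistical Decision Procedures and their Admissibility, *Ann. Math. Statist.*, Vol. **22**, 1951, pp. 22-42.

[2] J. BRETAGNOLLE and J. MIELNICZUK, On Asymptotic Minimaxity of the Adaptative Kernel Estimate of a Density Function, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **25**, 1989, pp. 143-152.

[3] L. D. BROWN and R. H. FARRELL, A Lower Bound for the Risk in Estimating the Value of a Probability Density, *J. Amer. Statist. Assoc.*, Vol. **85**, 1990, pp. 1147-1153.

[4] L. D. BROWN, M. G. LOW and L. H. ZHAO, Superefficiency in Nonparametric Function Estimation, *Ann. Statist.*, Vol. **25**, 1997, pp. 2607-2625.

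[5] T. T. CAI and M. G. LOW, Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional, *Ann. Statist.*, Vol. **39**, 2011, pp. 1012-1041.

[6] D. B. H. CLINE, Admissible Kernel Estimators of a Multivariate Density, *Ann. Statist.*, Vol. **16**, 1988, pp. 1421-1427.

[7] A. COHEN, Estimates of Linear Combinations of the Parameters in the Mean Vector of a Multivariate Distribution, *Ann. Math. Statist.*, Vol. **36**, 1965, pp. 78-87.

[8] D. L. DONOHO and R. C. LIU, Geometrizing Rates of Convergence, III, *Ann. Statist.*, Vol. **19**, 1991, pp. 668-701.

[9] A. T. FULLER, Relay Control Systems Optimized for Various Performance Criteria, *Proc. First IFAC Congress (Moscow, 1960)*, Vol. **1**, Butterworths, 1961, pp. 510-519.

[10] R. D. GILL and B. Y. LEVIT, Applications of the van Trees Inequality: a Bayesian Cramér-Rao Bound, *Bernoulli*, Vol. **1**, 1995, pp. 59-79.

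[11] S. KARLIN and W. J. STUDDEN, *Tchebycheff Systems: with Applications in Analysis and Statistics*, Interscience, 1966.

[12] O. LEPSKI, A. NEMIROVSKI and V. SPOKOINY, On Estimation of the $L_r$ Norm of a Regression Function, *Probab. Theory Related Fields*, Vol. **113**, 1999, pp. 221-253.

[13] Y. MA, Y. WU and P. YANG, *On the Best Approximation by Finite Gaussian Mixtures*, arXiv:2404.08913, 2024.

[14] J. SACKS and W. STRAWDERMAN, Improvements on Linear Minimax Estimates, in *Statistical Decision Theory and Related Topics III*, Vol. **2**, Academic Press, 1982, pp. 287-304.

[15] J. SACKS and D. YLVISAKER, Asymptotically Optimum Kernels for Density Estimation at a Point, *Ann. Statist.*, Vol. **9**, 1981, pp. 334-346.

[16] A. W. VAN DER VAART, *Asymptotic Statistics*, Cambridge University Press, 1998.

[17] M. I. ZELIKIN and V. F. BORISOV, *Theory of Chattering Control*, Birkhäuser, 1994.

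[18] L. H. ZHAO, Minimax Linear Estimation in a White Noise Problem, *Ann. Statist.*, Vol. **25**, 1997, pp. 745-755.
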